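# Optimal Simple Regret in Constrained Bayesian Optimization: Unknown Active Constraints Change the Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Many design problems ask for the maximum of an expensive, noisy function under constraints that are just as expensive and noisy. Constrained Bayesian optimization (CBO) is often scored by the best truly feasible point it has evaluated. We determine the optimal rate for this regret, allowing the optimum to lie on the boundary of the unknown feasible region. With smoothness $\nu\ge2$, dimension $d$, and at most $m\le d$ active constraints, the minimax regret after $T$ evaluations is
$$\tilde\Theta\Big(T^{-\frac{\nu}{2\nu+d}\left(1+\frac{4}{d+m}\right)}\Big).$$
This is polynomially faster than the familiar $T^{-\nu/(2\nu+d)}$. Each unknown active constraint changes the exponent, whereas known constraints do not. We obtain matching bounds for every $\nu>0$ and for shortlists of every size. Under squared exponential priors, and Matérn priors with $\nu>2$, we also find the exact Bayesian exponent without any margin assumption. One algorithm attains all these rates. Its worst-case analysis rests on a covering lemma, proved with the Yomdin–Gromov parametrization, that needs no nondegeneracy.

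## 1 Introduction

Bayesian optimization is a standard tool when each evaluation is an experiment or a long simulation. In many applications a design is useless unless it also meets specifications that can only be measured in the same way (Gelbart et al., 2014; Gardner et al., 2014). The optimizer must then learn which designs are feasible while it searches for a good one.

Zhang, Zhu and Chen (2023) give this problem a strict formulation. An infeasible point earns $-\infty$, and the regret compares the constrained optimum with the best point evaluated so far. Their algorithm, COBALt, intersects regions of interest (ROIs) for the objective and the constraints. Their theorem bounds the width of a confidence interval for the optimal value by $\tilde O(\sqrt{\gamma_T/T})$, where $\gamma_T$ is the information gain. It assumes that every constraint holds at the optimum with a positive margin. Two questions remain: how small can their regret be, and what does it cost when constraints are active at the optimum?

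Confidence widths do not answer these questions. Suppose we maximize $x$ subject to $\theta-x>0$, with $\theta$ unknown. Noisy evaluations locate $\theta$ to within about $T^{-1/2}$. If we then spread $T$ points across the confidence interval, one of them is feasible and has regret about $T^{-3/2}$. We call this second step *hedging*. Near a nondegenerate optimum with $m$ active constraints, the feasible $\epsilon$-optimal set has width $\epsilon$ in $m$ directions and $\sqrt\epsilon$ in the others, so the cost of hedging should depend on $m$. In the worst case, however, these sets can be disconnected or singular, and the surrogates can vary on scales far larger than their uncertainty.

We show that the dimension count is nevertheless correct in the worst case, and we find the optimal balance between learning and hedging. Section 2 reviews earlier work and Section 3 states the problem. Sections 4 and 5 give the algorithm and the matching bounds. Section 6 evaluates the rates on examples and Section 7 concludes. All proofs are in the appendix.

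## 2 Related Work

**Guarantees for CBO.** Optimistic and primal-dual methods bound suboptimality together with constraint violation through the information gain (Zhou and Ji, 2022; Xu et al., 2023; Nguyen et al., 2024). Wang et al. (2025) analyze the best feasible point evaluated by constrained expected improvement. Without noise they obtain $\tilde O(T^{-\nu/(2\nu+d)})$ for Matérn kernels and $\tilde O(T^{-1/2})$ for the squared exponential (SE) kernel. Our rates for this criterion are polynomially faster and hold with noise.

**Rates for one recommended point.** Up to logarithms, $T^{-\nu/(2\nu+d)}$ is optimal for a single recommendation on Matérn and Hölder balls (Scarlett et al., 2017; Wang et al., 2018; Vakili et al., 2021). At a strongly concave unconstrained optimum the rate is $T^{-(\nu-1)/\nu}$ (Polyak and Tsybakov, 1990). We borrow elimination by local polynomial fits from Wang et al. (2018) and the hidden-bump construction from Scarlett et al. (2017).

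**The best evaluated point.** Under noise, the best evaluated point and the recommended point are different criteria; see Kim et al. (2026) for a recent discussion. The closest earlier work is by Astete-Morales et al. (2016). For the unconstrained noisy sphere function, they note that random search gives $T^{-2/d}$. Under convergence assumptions, they also show that adding scattered points to an evolution strategy gives $T^{-1/2-2/d}$. The idea of hedging is thus already in their work. We are not aware of earlier optimal rates for nonparametric classes or for unknown constraints.

**Covering and sensitivity.** Our covering lemma builds an approximate Pareto set (Papadimitriou and Yannakakis, 2000) for all functions in a confidence set at once. Its square-root spacing recalls Dudley's (1974) approximation of convex bodies. We use the algebraic lemma of Yomdin (1987) and Gromov (1987), as stated by Binyamini and Novikov (2019). The Bayesian analysis adapts classical sensitivity and genericity arguments (Fiacco, 1976; Spingarn and Rockafellar, 1979).

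## 3 Problem Statement

Let $X=[0,1]^d$. An instance is a tuple $g=(g_0,\dots,g_K)$ of functions on $X$, with objective $f=g_0$ and constraints $g_1,\dots,g_K$. A query at $x$ returns every $g_k(x)$ with independent $\mathcal N(0,\sigma^2)$ noise. As in Zhang et al. (2023), the reward is
$$r(x)=\begin{cases}f(x)&\text{if }g_k(x)>0\text{ for all }k\ge1,\\-\infty&\text{otherwise,}\end{cases}\qquad f^*=\sup_{x\in X}r(x).$$

A *$(T,N)$-algorithm* makes at most $T$ adaptive queries and outputs a list $S\subset X$ of at most $N$ points. Its regret is
$$R_g(S)=f^*-\max_{x\in S}r(x).$$
The case $N=1$ is the usual recommendation problem. Larger $N$ models a shortlist sent to a decisive final test.

The regret of Zhang et al. is $R_T=R_g(\{x_1,\dots,x_T\})$, where the $x_t$ are the queried points. Lower bounds with $N=T$ apply to $R_T$. Conversely, a $(T/2,T/2)$-algorithm bounds $R_T$ by querying its own list.

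Put $D=\lceil\nu\rceil-1$. The Hölder norm $\|u\|_\nu$ is the largest of the sup norms of the derivatives of order at most $D$ and the $(\nu-D)$-Hölder constants of those of order $D$. We write $\alpha=\min(\nu,2)$.

A uniform guarantee needs some condition on the feasible set, since otherwise the optimum could lie in an arbitrarily small feasible component. We say that $g$ satisfies $\mathrm M(m,\Lambda,t_0)$ if for every $t\in(0,t_0]$ there is a point $x^t$ such that

- $f(x^t)\ge f^*-\Lambda t$;
- $g_k(x^t)\ge t$ for all $k\ge1$;
- $g_k(x^t)\ge t_0$ for all but at most $m$ indices $k\ge1$.

The case $m=0$ is the interior-optimum assumption of Zhang et al. The case $m=K$ only says that tightening the constraints by $t$ costs $O(t)$, as it does for concave problems with a Slater point.

## 4 The CHROM Algorithm

The algorithm first shrinks a region of interest and then hedges over the instances that remain plausible.

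### 4.1 Confidence bounds from local polynomials

Phase $j=0,1,\dots$ works with a family $\mathcal A_j$ of closed dyadic cells of side $h_j=2^{-j}$, starting from $\mathcal A_0=\{X\}$. Let $\iota_Q$ scale and translate $X$ onto the cell $Q$. The *nodes* of $Q$ are the image under $\iota_Q$ of a fixed tensor grid with $D+1$ points per axis. Set
$$\ell=\log\frac{2(K+1)T}{\delta},\qquad n_j=\lceil2\sigma^2\ell h_j^{-2\nu}\rceil,\qquad\eta_j=C_0h_j^\nu,$$
with $C_0$ as in Lemma 1.

We query each node $n_j$ times and round each average to the nearest multiple of $h_j^\nu$. Rounding leaves countably many histories, so all later choices are measurable. Let $p_{k,Q}$ be the polynomial of coordinate degree at most $D$ that interpolates the rounded averages of $g_k$ on $Q$. The confidence bounds are $p_{k,Q}\pm\eta_j$.

The confidence set $\mathcal G_j$ consists of the instances with $\max_k\|g_k\|_\nu\le B$ that match every rounded average of every phase $i\le j$ to within $2h_i^\nu$.

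### 4.2 Region of interest identification

We maintain an incumbent $\hat x_j$, initially arbitrary, and a certified value $v_j$, initially $-\infty$. In phase $j$ we maximize $p_{0,Q}(x)-\eta_j$ over $Q\in\mathcal A_j$ and $x\in Q$, subject to $p_{k,Q}(x)\ge2\eta_j$ for all $k\ge1$. If this improves the certified value, we update the value and the incumbent.

Following the ROI rule of COBALt, we keep $Q$ if some $x\in Q$ satisfies
$$p_{0,Q}(x)+\eta_j\ge v_j\quad\text{and}\quad p_{k,Q}(x)+\eta_j\ge0\ \text{ for all }k\ge1.\tag{1}$$
The dyadic children of the kept cells form $\mathcal A_{j+1}$.

### 4.3 Hedging over the region of interest

Let $j$ be the last completed phase. For $0\le m\le K$ and integers $i\ge1$, let $\mathcal G^{m,i}$ be the set of instances in $\mathcal G_j$ that satisfy $\mathrm M(m,i,1/i)$. Put $N_i=\lfloor(N-1)/(2(K+1)i^2)\rfloor$. Choose a list $S_{m,i}$ of at most $N_i$ points that minimizes
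$$\sup_{g'\in\mathcal G^{m,i}}R_{g'}\big(S_{m,i}\cup\{\hat x_j\}\big)\tag{2}$$
to within $2^{-TN}$. If $\mathcal G^{m,i}$ is empty, take the empty list.

> **Algorithm 1: Constrained Hedging on Regions Of interest with Minimax lists (CHROM)**
>
> **Input:** $T,N,\delta,\nu,B,\sigma$.
>
> 1. For $j=0,1,\dots$, as long as phase $j$ fits in the remaining budget:
>    - query the nodes of $\mathcal A_j$ and fit the $p_{k,Q}$;
>    - update $(\hat x_j,v_j)$ and form $\mathcal A_{j+1}$ by (1).
> 2. Choose the lists $S_{m,i}$ by (2).
> 3. Output $S=\{\hat x_j\}\cup\bigcup_{m,i}S_{m,i}$, which has at most $N$ points.

The algorithm is not given $m$, $\Lambda$ or $t_0$.

## 5 Theoretical Analysis

### 5.1 Minimax rates

**Assumption 1.** $\|g_k\|_\nu\le B$ for all $k$.

**Assumption 2.** $g$ satisfies $\mathrm M(m,\Lambda,t_0)$, where $0\le m\le K$ and $\Lambda,t_0>0$.

The reproducing kernel Hilbert space (RKHS) of the Matérn-$\nu$ kernel is the Sobolev space $H^{\nu+d/2}(X)$, with an equivalent norm (Kanagawa et al., 2018). By Sobolev embedding, Assumption 1 covers its balls whenever $\nu$ is not an integer, including $\nu=\frac12,\frac32,\frac52$. Constants $c,C>0$ may depend on $d,K,\nu,B,\sigma,\Lambda,t_0$ and the kernel, but not on $T,N,\delta$.

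With $\bar m=\min(m,d)$, define
$$q_m=\frac{\bar m}{\min(\nu,1)}+\frac{d-\bar m}{\min(\nu,2)},\qquad\Phi_m(n,N)=n^{-\frac{\nu}{2\nu+d}}\min\bigg\{1,\Big(\frac{n^{d/(2\nu+d)}}{N}\Big)^{1/q_m}\bigg\}.$$

The first lemma shows that the ROI is sound.

**Lemma 1.** *Under Assumption 1, with probability at least $1-\delta$ the true instance lies in $\mathcal G_j$ for every completed phase $j$. There is $C_0=C_0(d,\nu,B)$ such that every $g\in\mathcal G_j$ has the following properties.*

1. *For $Q\in\mathcal A_j$, the $\nu$-norm and the $\alpha$-norm of $(g_k-p_{k,Q})\circ\iota_Q$ are at most $\eta_j$.*
2. *$r(\hat x_j)\ge v_j$.*
3. *If $f(x)\ge v_j$ and $g_k(x)\ge0$ for all $k\ge1$, then $x$ lies in a cell of $\mathcal A_j$.*
4. *If $g$ satisfies $\mathrm M(m,\Lambda,t_0)$ and $3\eta_j\le t_0$, then $f^*-v_j\le(3\Lambda+2)\eta_j$.*

The second lemma is the main tool. Its constant does not depend on the coefficients of the polynomials, which may be arbitrarily large.

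**Lemma 2.** *Let $Z\subset X$ be defined by at most $2K+2$ non-strict polynomial inequalities. Let $P_0,\dots,P_m$, with $m\le K$, be polynomials satisfying $|P_k|\le1$ on $Z$. Suppose all degrees are at most $dD$. For every $\tau\in(0,1]$ there is $S\subset Z$ with $|S|\le C_1\tau^{-q_m}$ and the following property. Whenever $\|u_k\|_\alpha\le1$ for all $k$ and $x\in Z$, some $x'\in S$ satisfies*
$$(P_k+u_k)(x')\ge(P_k+u_k)(x)-C_1\tau\qquad(k=0,\dots,m).$$
*Here $C_1$ depends only on $d,K,\nu$.*

**Theorem 1.** *Under Assumptions 1 and 2, if $T/\ell\ge C$, then for every $N\ge1$, with probability at least $1-\delta$, CHROM satisfies*
$$R_g(S)\le C\,\Phi_m(T/\ell,N).$$

**Theorem 2.** *Let $t_0$ be sufficiently small, $\delta<1/16$, and $n=T/\log(1/\delta)\ge C$. For every $(T,N)$-algorithm there is an instance satisfying Assumptions 1 and 2 on which*
$$\mathbb P\big[R_g(S)\ge c\,\Phi_m(n,N)\big]>\delta.$$
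*The components of this instance also have Matérn-$\nu$ RKHS norm at most $B$.*

The bounds agree up to constants when $\delta\le1/T$, and up to a power of $\log T$ otherwise. Taking $N\asymp T$ shows that the minimax value of $R_T$ at fixed confidence is
$$\tilde\Theta\Big(T^{-\frac{\nu}{2\nu+d}\left(1+\frac2{q_m}\right)}\Big).$$
For $\nu\ge2$ we have $q_m=(d+\bar m)/2$.

The dependence on $m$ comes from not knowing the constraints. Appendix C shows that any *known* feasible set admits the rate $\Phi_0$, even when the optimum is on its boundary.

### 5.2 Regular instances and Gaussian process priors

Consider the program $\max\{f(x):x\in X,\ g_k(x)\ge0\text{ for }k\ge1\}$, with the facets of $X$ counted as constraints. A $C^2$ instance is *regular* if this program has a unique solution, at which

- the gradients of the active constraints are linearly independent;
- their Lagrange multipliers are positive;
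- the Hessian of the Lagrangian is negative definite on the common tangent space of the active constraints.

Its *type* is $(m,s)$, where $m$ is the number of active unknown constraints and $s$ is the dimension of that tangent space. In the interior of $X$ we have $s=d-m$. We call the type *nontrivial* if $(m,s)\ne(0,0)$; the excluded case is a strictly feasible vertex of $X$. For nontrivial types put
$$\varrho_{m,s}(a,b,N)=\max\Big\{aN^{-1/m},\ \big(a^mb^s/N\big)^{1/(m+s/2)}\Big\},$$
omitting the first term when $m=0$, and
$$\varrho^\nu_{m,s}(T,N)=\varrho_{m,s}\big(T^{-1/2},\,T^{-(1-1/\nu)/2},\,N\big).$$

**Theorem 3.** *Let $\nu>2$, and let $g$ be a regular instance of nontrivial type $(m,s)$ satisfying Assumption 1. There is a constant $C_g$ such that, if $T/\ell\ge C_g$ and $N\ge C_g$, then with probability at least $1-\delta$ CHROM satisfies*
$$R_g(S)\le C_g\,\ell\,\varrho^\nu_{m,s}(T,N).$$

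The last theorem uses the Bayesian model of Zhang et al., on the continuous domain and without their interior-optimum assumption.

**Theorem 4.** *Let $g_0,\dots,g_K$ be independent centered Gaussian processes with a Matérn kernel of smoothness $\nu>2$, or with an SE kernel ($\nu=\infty$). Let $N=N(T)\to\infty$ and $\xi,\delta>0$. Let $E$ be the event that $g$ is regular of nontrivial type, and let $(m,s)$ denote its random type.*

1. *Almost surely, either $g$ is regular or no point has $g_k\ge0$ for all $k\ge1$.*
2. *CHROM, with smoothness inputs depending only on the prior, $\xi$ and $\delta$, satisfies*
$$\limsup_{T\to\infty}\mathbb P\big[E\text{ and }R_g(S)>T^{\xi}\varrho^\nu_{m,s}(T,N)\big]\le2\delta.$$
3. *Every sequence of $(T,N)$-algorithms satisfies*
$$\lim_{T\to\infty}\mathbb P\big[E\text{ and }R_g(S)\le T^{-\xi}\varrho^\nu_{m,s}(T,N)\big]=0.$$

Thus the optimal Bayesian exponent of decay of $R_T$ is, with $1/0=\infty$,
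$$\min\Big\{\frac12+\frac1m,\ \frac{2+m+s(1-1/\nu)}{2m+s}\Big\}.$$

## 6 Examples

The table lists the optimal exponent $\beta$ in the rate $T^{-\beta}$ for $d=3$. The entries are computed from the theorems. The Bayesian rows refer to an optimum in the interior of $X$.

| Setting | $m=0$ | $m=1$ | $m=2$ | $m=3$ |
|---|---|---|---|---|
| Matérn-5/2 ball, one recommendation | 5/16 | 5/16 | 5/16 | 5/16 |
| Matérn-5/2 ball, $R_T$ | 35/48 | 5/8 | 9/16 | 25/48 |
| Matérn-5/2 prior, $R_T$ | 19/15 | 21/20 | 23/25 | 5/6 |
| SE prior, $R_T$ | 5/3 | 5/4 | 1 | 5/6 |

The first row shows why the worst-case analysis of a single recommendation does not reveal the cost of active constraints. For the SE prior and $m\ge2$, the exponent is $\frac12+\frac1m$ in every dimension.

The value of a shortlist also differs between the two settings. In the worst case it improves the rate only once $N$ exceeds about $T^{d/(2\nu+d)}$. Under the priors, any polynomially growing $N$ improves the exponent.

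## 7 Conclusion

We have determined the optimal simple regret of CBO with exact feasibility, in the worst case and under Gaussian process priors. The regret depends on two things: how accurately the functions can be learned, and how many points are needed to cover the optima that remain plausible. The second is governed by the number of unknown active constraints. Combining ROI elimination with a hedging step attains the optimal rates without knowing that number.

## A Proofs

Throughout, $\chi:\mathbb R^d\to[0,1]$ is smooth, equals $1$ for $|y|\le1$, and vanishes for $|y|\ge2$. The slack $2^{-TN}$ in (2) is at most a constant times every rate above, so we omit it.

### A.1 Proof of Lemma 1

Conditionally on the past, an average in phase $j$ errs by more than $h_j^\nu$ with probability at most $2e^{-\ell}$. At most $(K+1)T$ averages are formed, and rounding adds at most $h_j^\nu/2$. This proves the probability statement.

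(1) Let $P$ be the Taylor polynomial of degree $D$ of $g_k\circ\iota_Q$ at the origin. Then $\|g_k\circ\iota_Q-P\|_\nu\le Ch_j^\nu$. Hence $p_{k,Q}\circ\iota_Q-P$ is $O(h_j^\nu)$ on the fixed tensor grid. Values on this grid determine a polynomial of coordinate degree at most $D$, so equivalence of norms gives $\|p_{k,Q}\circ\iota_Q-P\|_\nu\le Ch_j^\nu$. Finally, $\|\cdot\|_\alpha\le C\|\cdot\|_\nu$.

(2) Since $\mathcal G_j\subset\mathcal G_i$ for $i\le j$, part 1 applies in every earlier phase. So each newly selected incumbent is strictly feasible and has at least its certified value.

(3) Since $v_i\le v_j$, the point $x$ satisfies (1) in any cell of $\mathcal A_i$ that contains it, for $i\le j$. Use induction on $i$.

(4) Let $x=x^{3\eta_j}$, so that $f(x)\ge f^*-3\Lambda\eta_j$. If $f(x)<v_j$, we are done. Otherwise $x$ lies in some $Q\in\mathcal A_j$, and $p_{k,Q}(x)\ge2\eta_j$ for $k\ge1$. Therefore $v_j\ge f(x)-2\eta_j$. ∎

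### A.2 Proof of Lemma 2

We first treat functions of bounded norm on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$.

**Lemma A.1.** *For $\tau\in(0,1]$ there is $Y\subset\mathbb T^d$ with $|Y|\le C\tau^{-q_m}$ and the following property. If $G_0,\dots,G_m$ have $\alpha$-norm at most $L$ on $\mathbb T^d$ and $y\in\mathbb T^d$, then some $y'\in Y$ has $G_k(y')\ge G_k(y)-CL\tau$ for all $k$.*

*Proof.* If $\alpha\le1$ or $m\ge d$, then $q_m=d/\min(\alpha,1)$, and a uniform grid of spacing at most $\tau^{1/\min(\alpha,1)}$ suffices.

Now let $\alpha>1$ and $m<d$. For each set $I$ of $d-m$ coordinates, take a product grid with $\lceil\tau^{-1/\alpha}\rceil$ equally spaced points in each coordinate of $I$ and $\lceil\tau^{-1}\rceil$ in each other coordinate. Let $Y$ be the union of these grids. Its size is at most $C\tau^{-m-(d-m)/\alpha}=C\tau^{-q_m}$.

Let $\bar y$ maximize $\min_k(G_k-G_k(y))$ on the torus. Then $G_k(\bar y)\ge G_k(y)$ for all $k$. The $m+1$ gradients $\nabla G_k(\bar y)$ are linearly dependent, since otherwise some direction would increase every $G_k$. So there is a subspace $V$ of dimension $d-m$ orthogonal to all of them.

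In a basis matrix of $V$, choose the rows $I$ of a $(d-m)\times(d-m)$ minor of largest absolute value. By Cramer's rule, $V$ is the graph over the coordinates $I$ of a matrix with entries in $[-1,1]$. Thus some $w\in V$ with $|w|\le C\tau^{1/\alpha}$ puts the $I$-coordinates of $\bar y+w$ on the grid. The linear Taylor terms vanish along $V$, so this move changes each $G_k$ by at most $CL|w|^\alpha\le CL\tau$. Rounding the remaining coordinates costs a further $CL\tau$. ∎

We use the following result (Gromov, 1987, §3.3; see Binyamini and Novikov, 2019, §1.1.1).

**Algebraic lemma.** *Let $\Gamma\subset[0,1]^n$ be a semialgebraic set of dimension $\mu$, defined by conditions $p=0$ or $p<0$ whose degrees sum to $\beta$. Then $\Gamma$ is covered by the images of at most $C(n,\mu,\beta)$ maps $(0,1)^\mu\to\Gamma$ of class $C^2$, whose derivatives of order at most two are bounded by $2$.*

Consider the compact graph
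$$\Gamma=\{(x,P_0(x),\dots,P_m(x)):x\in Z\}\subset[-1,1]^{d+m+1}.$$
Its dimension is at most $d$. After rescaling and splitting each non-strict inequality into two cases, the algebraic lemma covers $\Gamma$ by boundedly many charts, whatever the coefficients.

Add dummy variables so that each chart is defined on $(0,1)^d$. By the derivative bounds, it extends to a map $[0,1]^d\to\Gamma$ with bounded, Lipschitz derivative. Compose it with the surjection $y\mapsto(\sin^2\pi y_1,\dots,\sin^2\pi y_d)$ from $\mathbb T^d$ to $[0,1]^d$. We obtain boundedly many maps
$$\varphi=(\varphi_X,\varphi_0,\dots,\varphi_m):\mathbb T^d\to\Gamma$$
that cover $\Gamma$, have bounded $C^{1,1}$ norm, and satisfy $\varphi_k=P_k\circ\varphi_X$.

Let $S$ be the union of the sets $\varphi_X(Y)$. It does not depend on the $u_k$. Given $x\in Z$, write $x=\varphi_X(y)$ in some chart. The functions
$$G_k=(P_k+u_k)\circ\varphi_X=\varphi_k+u_k\circ\varphi_X$$
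have $\alpha$-norm at most $C$. Take $y'$ from Lemma A.1 and put $x'=\varphi_X(y')$. ∎

### A.3 Proof of Theorem 1

Fix an integer $i\ge\max(\Lambda,1/t_0)$. We may replace $(\Lambda,t_0)$ by $(i,1/i)$. On the event of Lemma 1, the true instance lies in $\mathcal G^{m,i}$. By (2), it suffices to exhibit at most $N_i$ points which, together with the final incumbent, achieve the bound for every $g\in\mathcal G^{m,i}$.

Even without elimination, phases $0,\dots,j$ cost at most $C\ell\,2^{j(2\nu+d)}$ queries. So some completed phase $j$ has $h:=h_j\asymp(\ell/T)^{1/(2\nu+d)}$. Write $\eta=\eta_j$ and $v=v_j$. Since $T/\ell$ is large, $3\eta\le t_0$. By Lemma 1, the final incumbent has reward at least $v$, and
$$v\le f^*\le v+(3\Lambda+2)\eta.\tag{3}$$
This proves the theorem when $N\le Ch^{-d}$.

For larger $N$, put $W=3\Lambda+3$. For $Q\in\mathcal A_j$ and $J\subset\{1,\dots,K\}$ with $|J|\le m$, let $Z_{Q,J}$ be the set of $x\in Q$ where
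$$|p_{0,Q}-v|\le W\eta,\qquad-\eta\le p_{k,Q}\le2\eta\ \ (k\in J),\qquad p_{k,Q}\ge2\eta\ \ (k\ge1,\ k\notin J).$$
Rescale $Q$ to $X$ and apply Lemma 2 on this set to $(p_{0,Q}-v)/(W\eta)$ and $p_{k,Q}/(W\eta)$ for $k\in J$, padded with zero polynomials if $|J|<m$. By Lemma 1(1), the residuals $(g_k-p_{k,Q})/(W\eta)$ are admissible perturbations.

The union of these lists depends only on the data and has at most $Ch^{-d}\tau^{-q_m}$ points. This is at most $N_i$ for some $\tau\asymp(Nh^d)^{-1/q_m}$ with $\tau\le1$.

Let $t=2C_1W\eta\tau$, which is at most $t_0$ for large $T/\ell$. If $f(x^t)<v$, the incumbent has regret at most $\Lambda t$.

Otherwise $x^t$ lies in some $Q\in\mathcal A_j$. Let $J=\{k\ge1:p_{k,Q}(x^t)<2\eta\}$. Every $k\in J$ has $g_k(x^t)<3\eta\le t_0$, so $|J|\le m$. By (3) and Lemma 1(1), $x^t\in Z_{Q,J}$. Lemma 2 gives a listed point $x'\in Z_{Q,J}$ with
$$g_k(x')\ge g_k(x^t)-t/2\qquad(k\in J\cup\{0\}).$$
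At $x'$, the constraints in $J$ are at least $t/2$ and the others are at least $\eta$. Hence $x'$ is strictly feasible, and its regret is at most
$$(\Lambda+1)t\le Ch^\nu(Nh^d)^{-1/q_m}\le C\,\Phi_m(T/\ell,N).\qquad∎$$

### A.4 Proof of Theorem 2

If $\nu\le1$, then $q_m$ does not depend on $m$, and we take $m=0$.

**Instances.** Let $\chi_0\ge0$ be smooth, equal to $0$ for $x_1\le\frac12$ and to $1$ for $x_1=1$. The base instance $g^0$ has $f^0=0$, $g^0_k=t_0\chi_0$ for $1\le k\le\bar m$, and $g_k^0=t_0$ for $k>\bar m$. With small constants $c_1,c_2,\kappa$, put
$$h=n^{-1/(2\nu+d)},\qquad\eta=c_1h^\nu,\qquad\tau=c_2\min\{1,(Nh^d)^{-1/q_m}\},$$
$$\phi(y)=\chi(2y)\exp\Big(-\sum_{k=1}^{\bar m}y_k-|y|^2\Big)+\mathbf 1_{\{\nu<2\}}\,\tau\,\chi(y/\tau^{1/\nu}).$$
For $z\in[\frac18,\frac38]^d$ and $y=(x-z)/h$, define
$$f^z(x)=\kappa\eta\,\phi(y),\qquad g_k^z(x)=g_k^0(x)+\eta\,y_k\chi(y)\quad(1\le k\le\bar m),$$
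and leave the other constraints unchanged. For large $n$, the perturbations are supported where $\chi_0=0$.

A fixed smooth bump, scaled to amplitude $A$ and radius $\rho\le1$, has Hölder-$\nu$ and $H^{\nu+d/2}$ norms at most $CA\rho^{-\nu}$. Hence all required norms are at most $B$ when $c_1$ and $t_0$ are small.

**Assumption 2.** The function $\phi$ is supported in $|y|\le1$, where feasibility means $y_1,\dots,y_{\bar m}>0$. Thus $f^*=\kappa\eta\phi(0)\le2\kappa\eta$.

For $t\ge\eta/d$, take any point with $x_1=1$. Its regret is at most $2d\kappa t$. For $t<\eta/d$, set the first $\bar m$ coordinates of $y$ to $t/\eta$ and the others to zero. If $\bar m=0$, this point is optimal. If $\bar m>0$, then $\nu>1$, so $\phi$ is Lipschitz uniformly in $\tau$ and the regret is at most $C\kappa t$. Assumption 2 follows for small $\kappa$.

**Good points.** Call $x$ *good for $z$* if its regret under $g^z$ is less than $\kappa\eta\tau$. Then $x$ is feasible and the first term of $\phi(y)$ exceeds $1-\tau$. This gives $0<y_k\le2\tau$ for $k\le\bar m$ and $|y|^2\le2\tau$. If $\nu<2$, the second term must also be positive, so $|y|\le2\tau^{1/\nu}$. For uniform $z$ and any fixed $x$, therefore,
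$$\mathbb P_z[x\text{ is good for }z]\le Ch^d\tau^{q_m}.\tag{4}$$

**Change of measure.** Let $\mathbb P$ be the joint law of $z$, the observations and $S$ when the algorithm runs on $g^z$. Let $\mathbb P_0$ be the joint law when it runs on $g^0$ and $z$ is independent. Let $F$ be the event that $S$ contains no point good for $z$. By (4), $\mathbb P_0(F)\ge1-CNh^d\tau^{q_m}\ge\frac12$ for small $c_2$.

Under $\mathbb P_0$, each query falls within $2h$ of $z$ with probability at most $Ch^d$. The chain rule gives, for small $c_1$,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P)\le CT\eta^2h^d=Cc_1^2\log(1/\delta)\le\tfrac14\log(1/\delta).$$
By data processing, the left side is at least $\frac12\log(1/\mathbb P(F))-\log2$. Hence $\mathbb P(F)\ge\sqrt\delta/4>\delta$, and the same holds for some fixed $z$. On $F$ the regret is at least $\kappa\eta\tau=c\,\Phi_m(n,N)$. ∎

### A.5 Local structure of regular instances

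Let $g^\circ$ be regular of type $(m,s)$, with solution $x^\circ$ and set $J$ of active unknown constraints. Let $\zeta(x)$ list the affine functions $x_i$ or $1-x_i$ that vanish at $x^\circ$. Choose an affine map $w:\mathbb R^d\to\mathbb R^s$ with $w(x^\circ)=0$ such that
$$\Psi_g(x)=(g_J(x),\zeta(x),w(x))$$
has invertible derivative at $x^\circ$ when $g=g^\circ$. In the rest of Appendix A, constants may depend on $g^\circ$.

**Lemma A.2.** *There are a $C^2$ ball $\mathcal V$ about $g^\circ$ and a neighborhood $U$ of $x^\circ$ in $X$ such that the following hold uniformly for $g,g'\in\mathcal V$.*

1. *The instance $g$ is regular of type $(m,s)$, and its solution $x_g\in U$ has $\Psi_g(x_g)=(0,0,w_g)$ for some $w_g$. Constraints outside $J$ are positive on $U$. On $U$, the map $\Psi_g$ and its inverse have bounded $C^2$ norms. The image $\Psi_g(U)$ contains every point with $\zeta\ge0$ within distance $c$ of $(0,0,w_g)$.*
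2. *Every point of regret at most $c$ lies in $U$. For feasible $x\in U$,*
$$f^*-f(x)\asymp|g_J(x)|+|\zeta(x)|+|w(x)-w_g|^2.\tag{5}$$
*In particular, regret at most $\epsilon\le c$ implies $|x-x_g|\le C\sqrt\epsilon$.*
3. *$|x_g-x_{g'}|\le C\|g-g'\|_{C^1}$.*

*Proof.* Extend all functions beyond $X$ by a bounded linear $C^2$ extension operator. By the inverse function theorem, for $g$ near $g^\circ$ the local inverse $\Psi_g^{-1}$ exists on a fixed box about the origin and depends continuously on $g$ in $C^2$. Put $F_g=f\circ\Psi_g^{-1}$.

At the origin, the partial derivatives of $F_{g^\circ}$ in the first two blocks are minus the multipliers. Its $w$-gradient vanishes there, and its $w$-Hessian is negative definite. Shrink the box and $\mathcal V$ so that these partial derivatives stay negative and this Hessian stays negative definite, uniformly on the box. Choose $U$ inside the image of the box under every $\Psi_g^{-1}$, with the inactive constraints bounded away from zero on $U$.

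After shrinking $\mathcal V$ again, $F_g(0,0,\cdot)$ has an interior maximizer $w_g$ as close to $0$ as we wish. To obtain (5), integrate from $\Psi_g(x)$ to $(0,0,w(x))$, and then to $(0,0,w_g)$.

By compactness and the uniqueness of $x^\circ$, points outside $U$ that are nearly feasible for $g^\circ$ are suboptimal by a fixed amount. For small $\mathcal V$, the local solution is therefore global, and parts 1 and 2 follow.

Finally, $\Psi_g^{-1}-\Psi_{g'}^{-1}=O(\|g-g'\|_{C^0})$. The chain rule and the bounds on second derivatives give $\nabla F_g-\nabla F_{g'}=O(\|g-g'\|_{C^1})$. Strong concavity in $w$ then gives part 3. ∎

The points $x^t=\Psi_g^{-1}(t\mathbf 1,0,w_g)$ show that every regular instance satisfies Assumption 2 for some $\Lambda,t_0$.

### A.6 Proof of Theorem 3

Apply Lemma A.2 with $g^\circ=g$, and work on the event of Lemma 1. Fix $i$ such that $g$ satisfies $\mathrm M(m,i,1/i)$.

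**The ROI has boundedly many cells.** Consider a phase $j$ beyond some constant. By (1) and Lemma 1(4), a kept cell contains a point $x$ with $g_k(x)\ge-2\eta_j$ for $k\ge1$ and $f(x)\ge f^*-C\eta_j$. Add $3\eta_j$ to every constraint to obtain $g^+\in\mathcal V$. Lemma A.2(3) gives $|x_{g^+}-x_g|\le C\eta_j$, so $x$ has regret at most $C\eta_j$ under $g^+$. Hence $|x-x_g|\le C\sqrt{\eta_j}\le Ch_j$.

It follows that, in every phase, all cells lie within $C_2h_j$ of $x_g$, and $|\mathcal A_j|\le C$. From now on let $j$ be the last completed phase and $h=h_j$. The next phase did not fit, so $T\le C\ell h^{-2\nu}$. Put $a=h^\nu$ and $b=h^{\nu-1}$.

**Plausible instances are small perturbations.** Let $g'\in\mathcal G_j$ and $u=g'-g$. The point $x_g$ lies in a cell of $\mathcal A_j$, so Lemma 1(1) gives $|\partial^\beta u(x_g)|\le Ch^{\nu-|\beta|}$ for $|\beta|\le D$. By Taylor's theorem and $\|u\|_\nu\le2B$, the same bounds hold within $2C_2h$ of $x_g$. Define
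$$\tilde g=g+\chi\big((\cdot-x_g)/(C_2h)\big)\,u.$$
The $C^0$, $C^1$ and $C^2$ norms of $\tilde g-g$ are $O(a)$, $O(b)$ and $O(h^{\nu-2})$. So $\tilde g\in\mathcal V$ for large $T/\ell$.

The instances $\tilde g$ and $g'$ agree within $C_2h$ of $x_g$. By parts 2 and 3 of Lemma 1, the optimal value of $g'$ is the supremum of its reward over this ball. Therefore $R_{g'}(S')\le R_{\tilde g}(S')$ for every list $S'$ inside the ball.

**One list serves all of them.** For $0<\epsilon\le a$ and a large constant $C_3$, let
$$S'=\big\{\Psi_g^{-1}(z,0,w_g+\omega):\ z\in\epsilon\mathbb Z^m,\ |z|\le C_3a,\ \ \omega\in\sqrt\epsilon\,\mathbb Z^s,\ |\omega|\le C_3b\big\}.$$
This list lies within $O(b)=o(h)$ of $x_g$, and
$$|S'|\le C(a/\epsilon)^m\max\{1,b/\sqrt\epsilon\}^s.$$

By Lemma A.2(3), $|w_{\tilde g}-w_g|\le Cb$. Round this vector toward zero to get $\omega\in\sqrt\epsilon\,\mathbb Z^s$. Let $x=\Psi_{\tilde g}^{-1}(C_4\epsilon\mathbf 1,0,w_g+\omega)$. Then $\Psi_g(x)=(z',0,w_g+\omega)$ with $|z'|\le C(1+C_4)a$.

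Rounding $z'$ toward zero gives a point $x'$ with $|x'-x|\le C\epsilon$, where $C$ does not depend on $C_4$. Choose $C_4$ large, and then $C_3$ large. Then $x'\in S'$ and $0<\tilde g_k(x')\le C\epsilon$ for $k\in J$. By (5), $R_{g'}(S')\le R_{\tilde g}(S')\le C\epsilon$.

Take $\epsilon=\varrho_{m,s}(a,b,cN)$ with $c$ small. For large $N$ we have $|S'|\le N_i$, and $\epsilon\le a$ because $b^2\le a$. The same list works for every $g'\in\mathcal G_j$, so it bounds the minimum in (2). Finally,
$$\varrho_{m,s}(\lambda a,\sqrt\lambda\,b,N)=\lambda\,\varrho_{m,s}(a,b,N).\tag{6}$$
Together with $h^{2\nu}\le C\ell/T$, this gives $\epsilon\le C\ell\,\varrho^\nu_{m,s}(T,N)$. ∎

### A.7 Proof of Theorem 4

The sample paths have finite $\nu'$-norm for every $\nu'<\nu$ (van der Vaart and van Zanten, 2011). So the prior $\mu$ is a Gaussian measure on the separable space $C^2(X)^{K+1}$. Let $\mathcal H$ be its RKHS. The Cameron–Martin theorem says that, for $u\in\mathcal H$, the law of $g+u$ has density $\exp(W_u-\|u\|_{\mathcal H}^2/2)$ with respect to $\mu$, where $W_u\sim\mathcal N(0,\|u\|_{\mathcal H}^2)$ under $\mu$.

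Let $\psi(y)=\exp(-|y|^2/(2l^2))$, where $l$ is the length scale of the kernel. Translates of $\psi$ and of $y_i\psi(y)$ lie in the RKHS of either kernel, with uniformly bounded norms. For the SE kernel, they are multiples of kernel sections and their derivatives. For the Matérn kernel, they are Schwartz functions, and rescaling them to width $h\le1$ gives norm $O(h^{-\nu})$.

**Part 1.** The regular instances and the infeasible instances form open sets. By Cameron–Martin and Fubini, it suffices to fix a $C^2$ instance $\bar g$ and prove the claim for
$$g_k(x)=\bar g_k(x)+\psi(x)\,\vartheta_k\cdot(1,x)$$
and Lebesgue-almost every $\vartheta\in(\mathbb R^{d+1})^{K+1}$. At any given $x$, the parameter $\vartheta$ can set all values and gradients freely.

Fix an open face of $X$ and a set $J$ of constraints. For $x$ in the face, with gradients taken along it, consider the system
$$g_J(x)=0,\qquad\lambda_0\nabla f(x)+\sum_{k\in J}\lambda_k\nabla g_k(x)=0,$$
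with one multiplier normalized to $1$. The left side is $C^1$ and is a submersion in $\vartheta$, so the solutions $(x,\lambda,\vartheta)$ form a $C^1$ manifold. Project this manifold to $\vartheta$. If the unknowns $(x,\lambda)$ are fewer than the equations, the image is null. If they are equal in number, Sard's theorem shows that for almost every $\vartheta$ all solutions have nonsingular Jacobian in $(x,\lambda)$. We use this three times.

- With $\lambda_0=0$, the unknowns are too few. So the active gradients are always independent.
- With $\lambda_0=1$, the numbers agree. So the Hessian of the Lagrangian is nondegenerate on the tangent space. At a maximizer it is therefore negative definite.
- With $\lambda_0=1$, a zero multiplier for some $k\in J$ removes an unknown. A zero multiplier for an active facet adds the equation that the Lagrangian has zero derivative normal to that facet, and the system remains a submersion. So all active multipliers are nonzero, and hence positive at a maximizer.

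For fixed constraints with a nonempty feasible set, the optimal value is convex in $\vartheta_0$. Each maximizer $x$ gives the subgradient $\psi(x)(1,x)$, which determines $x$. Convex functions are differentiable almost everywhere, so the maximizer is unique for almost every $\vartheta$.

**Part 2.** Choose $\nu'\in(2,\nu)$ with $1/\nu'-1/\nu<\xi$. Choose $B$ so that Assumption 1 holds for $(\nu',B)$ with prior probability at least $1-\delta$, and run CHROM with these inputs. By (6), $\varrho^{\nu'}_{m,s}\le T^{1/\nu'-1/\nu}\varrho^\nu_{m,s}$. Apply Theorem 3 to each regular instance in this ball, and integrate using the reverse Fatou lemma.

**Part 3.** Fix a nontrivial type $(m,s)$. Since $\xi$ is arbitrary, we may use the threshold $\epsilon=T^{-3\xi}\varrho^\nu_{m,s}(T,N)$, which is at most $T^{-1/2}$. Let $\pi(g)$ be the probability that the algorithm, run on $g$, has regret at most $\epsilon$.

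The instances of this type are covered by countably many balls $\mathcal V'$, each concentric with a ball $\mathcal V$ from Lemma A.2 and of half its radius. Finitely many of them cover all but arbitrarily little prior mass. It therefore suffices to show that $\int_{\mathcal V'}\pi\,d\mu\to0$ for one such ball.

*Perturbations.* Put $h=T^{-1/(2\nu)}$, which is $1$ for the SE kernel, and set $a'=T^{-1/2-\xi}$ and $b'=a'/h$. Draw $\theta_0\in[-1,1]^d$ and $\theta_1,\dots,\theta_K\in[-1,1]$ uniformly and independently. For $z\in X$ and $y=(x-z)/h$, define $u=u_{z,\theta}$ by
$$u_0(x)=a'(\theta_0\cdot y)\psi(y),\qquad u_k(x)=a'\theta_k\psi(y)\quad(k\ge1).$$
Since $\nu>2$,
$$\|u\|_{\mathcal H}=O(T^{-\xi}),\qquad\|u\|_{C^1}=o(T^{-1/4}),\qquad\|u\|_{C^2}=o(1),\qquad T^{-1/4}=o(h).$$

*Shifting the prior.* Partition $X$ into $O(T^{d/4})$ cubes of side at most $T^{-1/4}$, indexed by their centers $z$. Let $\mathcal V'_z$ be the set of $g\in\mathcal V'$ whose solution lies in cube $z$. The Cameron–Martin density of each shift is at least $\frac12$ outside a set of prior mass $\exp(-cT^{2\xi})$. Summing over $z$ and averaging over $\theta$ gives
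$$\int_{\mathcal V'}\pi\,d\mu\le2\int\sum_z\mathbb E_\theta\big[\mathbf 1_{\mathcal V'_z}(g+u_{z,\theta})\,\pi(g+u_{z,\theta})\big]\,d\mu(g)+o(1).\tag{7}$$

Fix $g$. If the term for $z$ is nonzero and $T$ is large, then $g$ and all the $g+u_{z,\theta}$ lie in $\mathcal V$. Lemma A.2(3) then gives $|x_g-z|\le CT^{-1/4}$. So only boundedly many terms are nonzero.

Fix one of them and write $g'=g+u_{z,\theta}$, with objective $f'$. The runs on $g$ and $g'$ have KL divergence at most $CT(a')^2$, so their total variation distance is $O(T^{-\xi})$. In the run on $g$, the list is independent of $\theta$. The term is therefore at most
$$CT^{-\xi}+N\sup_{x\in X}\mathbb P_\theta\big[x\text{ has regret at most }\epsilon\text{ under }g'\big].\tag{8}$$

*A fixed point rarely succeeds.* By Lemma A.2, the probability in (8) is zero unless $|x-z|\le CT^{-1/4}=o(h)$. By (5), success requires
$$0<g_k(x)+a'\theta_k\psi(y)\le C\epsilon\quad(k\in J),\qquad|w(x)-w_{g'}|\le C\sqrt\epsilon.$$
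Since $\psi(y)=1+o(1)$, the first condition has probability at most $C(\epsilon/a')^m$.

Now condition on $\theta_1,\dots,\theta_K$. This fixes the map $\gamma(w)=\Psi_{g'}^{-1}(0,0,w)$. The gradient of $f'\circ\gamma$ is Lipschitz and vanishes at $w_{g'}$. So the second condition forces
$$|\nabla(f'\circ\gamma)(w(x))|\le C\sqrt\epsilon.$$
This gradient is an affine function of $\theta_0$. Because $\gamma(w(x))$ is within $o(h)$ of $z$, its linear part is $b'(D\gamma)^\top(I+o(1))$. Because $w\circ\gamma$ is the identity, all $s$ singular values of this linear part are at least $cb'$. The second condition thus has conditional probability at most $C\min\{1,\sqrt\epsilon/b'\}^s$.

Write $\varrho=\varrho^\nu_{m,s}(T,N)$, $a=T^{-1/2}$ and $b=a/h$. The second term of (8) is at most
$$CN\,\big(T^{-2\xi}\varrho/a\big)^m\min\big\{1,\ T^{-\xi/2}\sqrt\varrho/b\big\}^s.$$
If $m\ge1$ and $\varrho=aN^{-1/m}$, this is at most $CT^{-2\xi m}$. Otherwise $\varrho^{m+s/2}=a^mb^s/N$, and it is at most $CT^{-2\xi m-\xi s/2}$. Both bounds tend to zero uniformly in $g$ and $z$, so the right side of (7) tends to zero. ∎

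## B Decoupled Setting

Suppose a query reveals only one chosen component $g_k(x)$. A coupled query can be simulated by $K+1$ decoupled queries, and a decoupled query by one coupled query. Since $K$ is fixed, Theorems 1–4 hold in this setting with different constants.

## C Known Constraints

**Proposition 1.** *Let the feasible set be any known nonempty subset of $X$, and let $\|f\|_\nu\le B$. If $T/\ell\ge C$, some $(T,N)$-algorithm has regret at most $C\Phi_0(T/\ell,N)$ with probability at least $1-\delta$.*

*Proof.* Fit $f$ on all cells of a dyadic side $h\asymp(\ell/T)^{1/(2\nu+d)}$, with accuracy $\eta=C_0h^\nu$ as in Lemma 1(1). If $N\le Ch^{-d}$, output a feasible point that maximizes the fit to within $\eta$.

Otherwise, take $\tau\asymp(Nh^d)^{-1/q_0}$ with $\tau\le1$, and put $\rho=\tau^{1/\alpha}$. Rescale a cell that meets the feasible set to $X$, and divide by $\eta$. The objective becomes $P+u$, with $P$ known and $\|u\|_\alpha\le1$. It suffices to find $C\rho^{-d}=C\tau^{-q_0}$ feasible points that lose at most $C\tau$ against every feasible point of the cell.

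For $\alpha\le1$, partition into cubes of side at most $\rho$. In each cube that meets the feasible set, list a feasible maximizer of $P$, to within $\tau$.

For $\alpha>1$, we use a version of Dudley's construction. With $L=C\rho^{\alpha-2}\ge1$,
$$u(x+\Delta)-u(x)\ge\nabla u(x)\cdot\Delta-L|\Delta|^2-C\tau.$$
For each $y$ in a $\rho$-net of $[-1,2]^d$, list a feasible maximizer of $P-2L|\cdot-y|^2$, to within $\tau$. Given a feasible $x$, choose $y$ within $\rho$ of $x+\nabla u(x)/(4L)$, and let $x+\Delta$ be the point listed for $y$. Then
$$P(x+\Delta)-P(x)\ge2L|\Delta|^2-\nabla u(x)\cdot\Delta-4L\rho|\Delta|-\tau.$$
Adding the two inequalities bounds the loss by $4L\rho^2+C\tau=O(\tau)$. ∎

## D Discussions

### D.1 Finding versus identifying

The faster rates guarantee that the list contains an excellent feasible point. They do not say which point it is, and Theorem 2 with $N=1$ shows that in the worst case it cannot be identified within the same budget. The rates apply directly when candidates go on to a decisive test. They also give the exact limit of what a method can achieve on benchmarks that report the best true value among noisy evaluations.

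### D.2 Limitations

The results count evaluations, and we claim no efficient implementation of (2). For Theorem 1, the lists constructed in Appendix A.3 can replace that minimization. The algorithm needs $\nu$, $B$ and $\sigma$, and we do not optimize the dependence of constants on $d$ and $K$. For Matérn RKHS balls with integer $\nu$, applying Theorem 1 with a slightly smaller smoothness loses an arbitrarily small amount in the exponent. The Bayesian rate for $\nu\le2$ is not determined here.
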